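\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\begin{document}

\title{A Short Stability Proof for a Time-Varying Input and State Delay Compensator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the ultimately bounded tracking theorem of Kamalapurkar, Fischer, Obuz, and Dixon. The theorem concerns uncertain second-order nonlinear systems with a smooth bounded disturbance, a small known input delay, and a bounded, slowly varying, unknown state delay. One scalar Halanay-type inequality for the squared error replaces the Lyapunov-Krasovskii (LK) analysis. The controller, gain conditions, and initial region are unchanged, and the initial history is taken to have an absolutely continuous velocity. The constant in the squared ultimate bound drops from $3$ to $37/24$.
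\end{abstract}

\section{Introduction}

Input delays in linear plants are classically removed by prediction \cite{Artstein}, and predictors also accommodate time-varying input and state delays in nonlinear plants with a known model \cite{BLK}. For uncertain nonlinear plants, one approach feeds back a filtered error that contains past control values. It has been applied to constant \cite{Sharma,Obuz12}, time-varying \cite{Fischer}, and unknown \cite{Obuz17} input delays. Kamalapurkar, Fischer, Obuz, and Dixon \cite{KFOD} used it to obtain uniformly ultimately bounded tracking under simultaneous input and state delays. Their proof, the only one of that theorem known to us, adds four LK functionals to the squared error. It differentiates the sum, redistributes the resulting integrals until each of seven terms has its own decay rate, and then invokes an ultimate boundedness theorem.

Another classical method bounds delayed terms by the recent maximum of an ordinary Lyapunov function. It is due to Razumikhin and Halanay (cf. \cite{Halanay,Hale}); see \cite{Teel} for its small-gain interpretation and \cite{GH} for inequalities with forcing. It has been applied to other controllers for delayed systems, including adaptive-robust control of Euler-Lagrange systems \cite{RoyKar}, sequential predictors \cite{YuLin}, and a robot tracking law \cite{Flores}.

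In this paper, the second method is shown to prove \cite[Thm.~1]{KFOD} under the original conditions on the gains, delays, and initial error. No functional is differentiated and no stability theorem is invoked. The main observation is that the original gain conditions already make the squared error decay at a rate $4\sigma$, while the two delays and the state-dependent uncertainty together return at most $3\sigma$ times its recent maximum. Halanay's lemma does not apply directly, because this estimate is local and the initial condition limits only an integral of the history. Comparison with one nondecreasing barrier resolves both points. The error system and the use of Young's inequality on its cross terms are taken from \cite{KFOD}, and the comparison technique is standard. Remark~\ref{rem:history} explains how the initial history in \cite{KFOD} is to be read.

\section{Dynamic System}\label{sec:system}

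Write $\xi_{\tau}(t)\triangleq\xi(t-\tau(t))$ for a delayed signal and $\|\cdot\|$ for the Euclidean norm. For $t\geq t_0$, the plant is
\begin{equation}
\ddot x=f(x,\dot x,t)+g(x_{\tau_s},\dot x_{\tau_s},t)+d+u_{\tau_i},\label{eq:plant}
\end{equation}
with $x,u,d\in\mathbb{R}^n$. The controller has access to $x$, $\dot x$, and the input delay $\tau_i$, but not to $f$, $g$, $d$, or the state delay $\tau_s$. The assumptions are those of \cite{KFOD}.

\begin{assumption}\label{as:fg}
For every compact $K\subset\mathbb{R}^{2n}$, the maps $f,g$ and their partial derivatives up to order two have known bounds on $K\times[0,\infty)$.
\end{assumption}

\begin{assumption}
The signals $d$ and $\dot d$ have known bounds.
\end{assumption}

\begin{assumption}
The reference $x_d$ and its first three derivatives have known bounds.
\end{assumption}

\begin{assumption}\label{as:delay}
There are known positive constants with $0\leq\tau_i\leq\varphi_{i_1}$, $0\leq\tau_s\leq\varphi_{s_1}$, $|\dot\tau_i|\leq\varphi_{i_2}$, $|\dot\tau_s|\leq\varphi_{s_2}<1$, and $\varphi_{i_1}+\varphi_{i_2}<1$.
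\end{assumption}

The input is zero for $t\leq t_0$. The history of $x$ on $[t_0-\varphi_{s_1},t_0]$ is any function with an absolutely continuous derivative. Relations involving derivatives are understood almost everywhere.

\begin{rem}\label{rem:history}
The notation of \cite{KFOD} sets a delayed signal to zero until its argument passes $t_0$. The estimates below treat the errors before $t_0$ as arbitrary data, so they cover zero past errors as a special case. However, the convention must not be allowed to create a jump in the term $g$ of \eqref{eq:plant}. The closed-loop equation \eqref{eq:closed}, on which the proof in \cite{KFOD} also rests, does not hold across such a jump, and the conclusion can then fail.\footnote{Take $n=1$, $f=\dot x^2$, $g=x_{\tau_s}$, $d=0$, $x_d\equiv x(t_0)=c>0$, $\dot x(t_0)=0$, and constant positive delays, with $x_{\tau_s}$ and $x_{d\tau_s}$ set to zero until $t_0+\tau_s$. All errors vanish until then, and the gain conditions can be met independently of $c$. Afterwards $\ddot x=\dot x^2+c$, so $\dot x$ escapes to infinity before the control acts if $\pi/(2\sqrt c)<\min\{\tau_i,\tau_s\}$.}
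\end{rem}

\section{Control Objective}

The goal is to make $x$ follow $x_d$. This section recalls the design in \cite{KFOD} and the quantities needed to state the theorem. For positive gains $\alpha_1,\alpha_2,k_s$, the errors are
\begin{align*}
e_1&\triangleq x_d-x, & e_2&\triangleq\dot e_1+\alpha_1e_1,\\
e_u&\triangleq u_{\tau_i}-u, & r&\triangleq\dot e_2+\alpha_2e_2+e_u,
\end{align*}
with $e_u=0$ before $t_0$, and $z\triangleq[e_1^T,e_2^T,r^T,e_u^T]^T$. The controller is
\begin{equation}
\begin{aligned}
u&=(k_s+1)\left(e_2-e_2(t_0)\right)+v,\\
\dot v&=(k_s+1)(\alpha_2e_2+e_u),\quad v(t_0)=0.
\end{aligned}\label{eq:control}
\end{equation}
Since $u_{\tau_i}=u(\max\{t_0,t-\tau_i\})$, the closed loop is a retarded equation in $(x,\dot x,v)$ whose right-hand side is continuous and bounded on bounded sets. Such an equation has a solution on a maximal interval, and that interval is $[t_0,\infty)$ if the solution is bounded \cite[Ch.~2]{Hale}.

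Let $X\triangleq(x,\dot x)$ and $X_d\triangleq(x_d,\dot x_d)$. By \eqref{eq:plant},
\begin{equation}
r=S_1+S_2-u,\label{eq:open}
\end{equation}
where
\begin{align*}
S_1\triangleq{}&f(X_d,t)-f(X,t)+g(X_{d\tau_s},t)-g(X_{\tau_s},t)\\
&+\alpha_1\dot e_1+\alpha_2e_2,\\
S_2\triangleq{}&\ddot x_d-f(X_d,t)-g(X_{d\tau_s},t)-d.
\end{align*}
The map $t\mapsto t-\tau_s(t)$ is increasing and bi-Lipschitz, so $r$ is locally absolutely continuous for $t\geq t_0$. With $\tilde N\triangleq\dot S_1+e_2$ and $N_d\triangleq\dot S_2$, differentiation of \eqref{eq:control} and \eqref{eq:open} gives
\begin{equation}
\dot u=(k_s+1)r,\qquad\dot r=\tilde N+N_d-e_2-(k_s+1)r.\label{eq:closed}
\end{equation}

The theorem is stated in terms of any constant $\zeta>0$ and any positive nondecreasing functions $\rho_1,\rho_2$ such that
\begin{equation}
\begin{gathered}
\|N_d\|\leq\zeta,\qquad\|\tilde N\|\leq a+b,\\
a\triangleq\rho_1(\|z\|)\|z\|,\qquad b\triangleq\rho_2(\|z_{\tau_s}\|)\|z_{\tau_s}\|.
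\end{gathered}\label{eq:bounds}
\end{equation}
Such bounds exist. The assumptions bound every term of $\dot S_2$. By Assumption~\ref{as:fg}, the derivative $\partial_Xf(X,t)\dot X+\partial_tf(X,t)$ is Lipschitz in $(X,\dot X)$ on bounded sets, uniformly in $t$. The pair $(X_d,\dot X_d)$ is bounded and differs from $(X,\dot X)$ by a linear function of $z$, so the $f$ terms of $\tilde N$ have a bound of the form $a$. Since $0<1-\dot\tau_s<2$, the same reasoning gives a bound of the form $b$ for the $g$ terms. The remaining terms are linear in $z$.

For positive constants $\gamma_1,\gamma_2,\omega$, define
\begin{align*}
\rho&\triangleq\sqrt{3\rho_1^2+(\gamma_1+2\gamma_2\varphi_{s_1})\rho_2^2},\\
\sigma&\triangleq\frac12\min\left\{\frac{\alpha_1}{2},\frac{\alpha_2}{2},1,\frac{\omega(1-\varphi_{i_2})}{6\varphi_{i_1}}\right\},\\
\delta&\triangleq\frac12\min\biggl\{\sigma,\frac{\omega(1-\varphi_{i_2})}{3\varphi_{i_1}},\frac{1-\varphi_{i_2}}{3\varphi_{i_1}},\\
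&\hspace{6em}\frac{\gamma_2(1-\varphi_{s_2})}{\gamma_1},\frac{1-\varphi_{s_2}}{2\varphi_{s_1}}\biggr\},\\
D&\triangleq\inf\{s\geq0\mid\rho^2(s)\geq2k_s\sigma\},
\end{align*}
where $\inf\emptyset=\infty$. The squared error is
\[
W\triangleq\|e_1\|^2+\|e_2\|^2+\|r\|^2.
\]
With $\psi\triangleq\rho_2^2(\|z\|)\|z\|^2$, the four functionals of \cite{KFOD} are
\begin{align*}
P&\triangleq\varphi_{i_1}\int_{t-\tau_i}^t\|\dot u\|^2d\theta,&
Q&\triangleq\omega\int_{t-\tau_i}^t\int_s^t\|\dot u\|^2d\theta\,ds,\\
R&\triangleq\frac{\gamma_1}{2k_s}\int_{t-\tau_s}^t\psi\,d\theta,&
S&\triangleq\frac{\gamma_2}{k_s}\int_{t-\tau_s}^t\int_s^t\psi\,d\theta\,ds.
\end{align*}
They are needed here only because the theorem is a statement about $y\triangleq[e_1^T,e_2^T,r^T,\sqrt P,\sqrt Q,\sqrt R,\sqrt S]^T$, for which
\[
\|y\|^2=W+P+Q+R+S.
\]

\section{Stability Analysis}

The following is \cite[Thm.~1]{KFOD}, with the constant $3$ in its conclusion lowered to $37/24$.

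\begin{thm}\label{thm:main}
Consider \eqref{eq:plant} and \eqref{eq:control} under Assumptions~\ref{as:fg}--\ref{as:delay}, with initial data as in Section~\ref{sec:system}. Suppose that
\begin{gather}
\alpha_1>1,\ \ \alpha_2>2,\ \ \gamma_1>\frac{1}{1-\varphi_{s_2}},\ \ \omega>\frac{3\varphi_{i_1}}{1-\varphi_{i_2}},\label{eq:gains}\\
\varphi_{i_1}<\frac{k_s}{6(\omega+1)(k_s+1)^2},\qquad\frac{3\zeta^2}{k_s\delta}<D^2.\label{eq:small}
\end{gather}
If $\|y(t_0)\|<D/\sqrt2$, then the solution exists for all $t\geq t_0$, the signals $x,\dot x,u$ are bounded, and
\[
\limsup_{t\to\infty}\|y\|^2\leq\frac{37}{24}\,\frac{\zeta^2}{k_s\delta}<\frac{3\zeta^2}{k_s\delta}.
\]
\end{thm}

\begin{IEEEproof}
Put $\mu\triangleq\zeta^2/(k_s\delta)$. The definitions, \eqref{eq:gains}, and \eqref{eq:small} give
\begin{equation}
\begin{gathered}
\sigma>\tfrac14,\qquad2\delta\leq\sigma,\qquad2\delta\varphi_{s_1}\leq\tfrac12,\\
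\mu<\tfrac13D^2,\qquad(1+\omega)(k_s+1)\varphi_{i_1}<\tfrac16.
\end{gathered}\label{eq:facts}
\end{equation}
Let $t_1\in[t_0,t_0+\varphi_{s_1}]$ be the time at which $t-\tau_s(t)=t_0$. With $h\triangleq\varphi_{i_1}+\varphi_{s_1}$, let $M(t)$ be the maximum of $W$ on $[t-h,t]\cap[t_0,\infty)$, and let $Z\triangleq\sqrt{37M/36}$.

\emph{1) A scalar inequality.} By \eqref{eq:closed}, $\|\dot u\|\leq(k_s+1)\sqrt{M(t)}$ on $[t-h,t]$. Since $-e_u$ is the integral of $\dot u$ over the input delay, \eqref{eq:facts} yields
\begin{equation}
\|e_u(s)\|^2\leq M(t)/36,\qquad\|z(s)\|\leq Z(t)\label{eq:window}
\end{equation}
for all $s\in[t-\varphi_{s_1},t]$ with $s\geq t_0$. Next, \eqref{eq:closed} and \eqref{eq:bounds} give
\begin{align*}
\dot W={}&2e_1^T(e_2-\alpha_1e_1)-2e_2^T(\alpha_2e_2+e_u)\\
&+2r^T\bigl(\tilde N+N_d-(k_s+1)r\bigr)\\
\leq{}&-4\sigma W+\|e_u\|^2+(a+b+\zeta)^2/(2k_s)\\
\leq{}&-4\sigma W+M/36+\bigl(4a^2+\tfrac45b^2\bigr)/k_s+2\delta\mu.
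\end{align*}
The first inequality is Young's, together with $4\sigma\leq\min\{2\alpha_1-1,2\alpha_2-2,2\}$. The second is Cauchy-Schwarz with the weights $\frac18+\frac58+\frac14=1$.

By \eqref{eq:window}, $a\leq\rho_1(Z)Z$, and for $t>t_1$ also $b\leq\rho_2(Z)Z$. If $Z<D$, then, as $\gamma_1>1$,
\[
4\rho_1^2(Z)+\tfrac45\rho_2^2(Z)\leq\tfrac43\rho^2(Z)\leq\tfrac83k_s\sigma.
\]
Since $\frac1{36}M+\frac83\sigma Z^2\leq(\frac19+\frac{74}{27})\sigma M\leq3\sigma M$, it follows that
\begin{equation}
\dot W\leq-4\sigma W+3\sigma M+F\quad\text{whenever }Z<D,\label{eq:halanay}
\end{equation}
where $F\triangleq2\delta\mu+4b^2/(5k_s)$ on $[t_0,t_1]$ and $F\triangleq2\delta\mu$ afterwards.

\emph{2) Boundedness.} The substitution $\theta=t-\tau_s(t)$ has $dt\leq\gamma_1d\theta$ by \eqref{eq:gains}, so $\int_{t_0}^{t_1}b^2dt\leq2k_sR(t_0)$. Hence, by \eqref{eq:facts},
\[
W(t_0)+\int_{t_0}^{t_1}F\,dt\leq\tfrac85\|y(t_0)\|^2+\tfrac12\mu<\tfrac{29}{30}D^2.
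\]
Choose a number $\beta<\frac{36}{37}D^2$ that exceeds both the left-hand side and $\mu$, and set
\[
B(t)\triangleq\beta-\int_{\min\{t,t_1\}}^{t_1}F\,d\theta.
\]
Then $B$ is nondecreasing and $B(t_0)>W(t_0)$. Moreover, $F\leq\dot B+\sigma B$, because $F=\dot B$ before $t_1$ and $F\leq\sigma\mu\leq\sigma B$ after $t_1$. As long as $W$ has not exceeded $B$, we have $M\leq B\leq\beta$, so $Z<D$ and \eqref{eq:halanay} gives
\begin{equation}
\frac{d}{dt}\left[e^{4\sigma t}(B-W)\right]\geq0.\label{eq:compare}
\end{equation}
The bracket is positive at $t_0$, so it cannot have a first zero. Thus $W<\beta$ and $Z<D$ throughout. This bounds $x$ and $\dot x$, then $u$ by \eqref{eq:open} and $v$ by \eqref{eq:control}, so the solution exists for all $t\geq t_0$.

\emph{3) The ultimate bound.} The functions $W$ and $M$ have the same finite upper limit $L$ as $t\to\infty$. Variation of constants in \eqref{eq:halanay} gives $4\sigma L\leq3\sigma L+2\delta\mu$, that is,
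\begin{equation}
L\leq\bar L\triangleq2\delta\mu/\sigma.\label{eq:L}
\end{equation}
For $t>t_1$, replacing each integrand by its bound from Step~1 gives
\begin{align*}
P+Q&\leq(1+\omega)\varphi_{i_1}^2(k_s+1)^2M\leq M/36,\\
R+S&\leq\varphi_{s_1}\rho^2(Z)Z^2/(2k_s)\leq\sigma\varphi_{s_1}Z^2.
\end{align*}
Therefore $\|y\|^2\leq\frac{37}{36}(1+\sigma\varphi_{s_1})M$, and by \eqref{eq:facts} and \eqref{eq:L},
\[
\limsup_{t\to\infty}\|y\|^2\leq\frac{37}{36}\left(\frac{2\delta}{\sigma}+2\delta\varphi_{s_1}\right)\mu\leq\frac{37}{24}\mu,
\]
as claimed.
\end{IEEEproof}

\begin{rem}
The approach to the ultimate bound is uniform and exponential. Let $\lambda>0$ solve $\lambda+3\sigma e^{\lambda h}=4\sigma$, and take instead $B(t)=\bar L+(\beta-\bar L)e^{-\lambda(t-t_1)}$. Then $W<\beta\leq B$ on $[t_0,t_1]$. After $t_1$ and until a first contact, $M(t)\leq B(t-h)$, so $3\sigma M+F\leq4\sigma B+\dot B$ and \eqref{eq:compare} holds again. Hence $W<B$ for all $t\geq t_0$. The choice of $\beta$ need depend on the initial data only through $\|y(t_0)\|$.
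\end{rem}

\begin{rem}
The derivative of $\tau_i$ is never used. Theorem~\ref{thm:main} therefore holds for every known continuous input delay with values in $[0,\varphi_{i_1}]$, with $\varphi_{i_2}\in(0,1)$ serving only as a parameter in $\sigma$, $\delta$, and \eqref{eq:gains}. Also, \eqref{eq:L} gives $\limsup_{t\to\infty}\|e_1\|^2\leq2\zeta^2/(k_s\sigma)$. The size of the state delay enters the hypotheses, but not this tracking bound.
\end{rem}

\begin{rem}
If $\rho_1$ and $\rho_2$ can be chosen constant and $\rho^2<2k_s\sigma$, then $D=\infty$. The restrictions on $\zeta$ and on the size of $y(t_0)$ disappear, which gives the global case discussed in \cite{KFOD}.
\end{rem}

\section{Conclusion}

For histories with an absolutely continuous velocity, the tracking theorem of \cite{KFOD} follows, under its original gain and initial conditions, from the scalar inequality \eqref{eq:halanay}. A barrier keeps the error in the region where the inequality is valid, and passing to the upper limit gives a smaller ultimate bound than the original one. The input delay must still be known and small, although its rate is unrestricted. The rate bound on the state delay is still used, in the error system and in the integral over the initial history.

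\begin{thebibliography}{99}

\bibitem{Artstein} Z.~Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~4, 1982.

\bibitem{BLK} N.~Bekiaris-Liberis and M.~Krstic, ``Compensation of time-varying input and state delays for nonlinear systems,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~134, no.~1, 2012.

\bibitem{Sharma} N.~Sharma, S.~Bhasin, Q.~Wang, and W.~E. Dixon, ``Predictor-based control for an uncertain Euler-Lagrange system with input delay,'' \emph{Automatica}, vol.~47, no.~11, 2011.

\bibitem{Obuz12} S.~Obuz, E.~Tatlicioglu, S.~C. Cekic, and D.~M. Dawson, ``Predictor-based robust control of uncertain nonlinear systems subject to input delay,'' in \emph{Proc. IFAC Workshop on Time Delay Systems}, 2012.

\bibitem{Fischer} N.~Fischer, R.~Kamalapurkar, N.~Fitz-Coy, and W.~E. Dixon, ``Lyapunov-based control of an uncertain Euler-Lagrange system with time-varying input delay,'' in \emph{Proc. Amer. Control Conf.}, 2012.

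\bibitem{Obuz17} S.~Obuz, J.~R. Klotz, R.~Kamalapurkar, and W.~E. Dixon, ``Unknown time-varying input delay compensation for uncertain nonlinear systems,'' \emph{Automatica}, vol.~76, 2017.

\bibitem{KFOD} R.~Kamalapurkar, N.~Fischer, S.~Obuz, and W.~E. Dixon, ``Time-varying input and state delay compensation for uncertain nonlinear systems,'' arXiv:1501.03810, 2015.

\bibitem{Halanay} A.~Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}. Academic Press, 1966.

\bibitem{Hale} J.~K. Hale and S.~M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{Teel} A.~R. Teel, ``Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~7, 1998.

\bibitem{GH} I.~Gy\H{o}ri and L.~Horv\'ath, ``Sharp estimation for the solutions of inhomogeneous delay differential and Halanay-type inequalities,'' \emph{Electron. J. Qual. Theory Differ. Equ.}, no.~54, pp.~1--18, 2018.

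\bibitem{RoyKar} S.~Roy and I.~N. Kar, ``Adaptive-robust control of a class of nonlinear systems with unknown input delay,'' arXiv:1509.06542, 2015.

\bibitem{YuLin} X.~Yu and W.~Lin, ``Compensation of input/output delays for retarded systems by sequential predictors: A Lyapunov-Halanay method,'' arXiv:2603.12439, 2026.

\bibitem{Flores} G.~Flores, ``Delay-robust tracking control of quadruped robots via adaptive error bounds,'' arXiv:2612.04944, 2026.

\end{thebibliography}

\end{document}
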